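\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[bf,footnotesize]{caption}
\usepackage{fullpage}
\usepackage[sc]{mathpazo}
\usepackage{mathtools}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\sect}[1]{Section~\ref{sec:#1}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\rank}{rank}

\allowdisplaybreaks

\title{\bf Exact meeting times on graphs in\\ subcubic arithmetic time}
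\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two random walkers on a graph with $N$ nodes move, one at a time, until they collide. On undirected graphs, their expected meeting times, and more generally the solution of the Poisson equation for this pair walk, were recently shown to be computable in $O(N^{3}\log^{2}N)$ operations, with $O(N^{3})$ for each further source. We give a truly subcubic algorithm. It solves the Poisson equation on any weighted, strongly connected, directed graph in $O(N^{2.589})$ arithmetic operations and $\Theta(N^{2})$ space, where the exponent uses recent bounds on rectangular matrix multiplication. The algorithm is deterministic and exact, and it computes no eigenvalues. Each further source costs $O(N^{\omega+\eps})$ operations for any $\eps>0$, where $\omega\leqslant 9/4$ is the exponent of matrix multiplication. We prove that this per-source exponent is optimal among exact algebraic algorithms, even if unlimited setup is allowed, and that computing the meeting times from the graph also needs $\Omega(N^{\omega})$ operations. The upper bounds extend to walkers that move simultaneously on an aperiodic graph. All bounds are asymptotic and count exact operations on real numbers at unit cost. We close with consequences for fixation probabilities under weak selection and for identity by state.
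\end{abstract}

\section{Introduction}
The time that two random walkers need to find each other is a basic quantity for Markov chains \citep{aldous}, and it determines how weak selection acts in a population structured by a graph \citep{allen2017,mcavoy2021}. Consider a strongly connected, directed graph on $N\geqslant 2$ nodes, with weights $W_{ij}\geqslant 0$. A walker at $i$ steps to $j$ with probability $P_{ij}\coloneqq W_{ij}/w_{i}$, where $w_{i}\coloneqq\sum_{k}W_{ik}$. Connected, undirected graphs are the case $W=W^{\T}$. In the \emph{lazy pair walk}, a fair coin decides at every step which of two walkers moves, and the process ends once they share a node.

Given a source matrix $F$ and boundary values $h=(h_{1},\dots ,h_{N})$, the Poisson equation for this process is
\begin{align}
H_{ij} &= \begin{cases}
h_{i} & i=j , \\
F_{ij} + \frac{1}{2}\sum_{k=1}^{N}P_{ik}H_{kj} + \frac{1}{2}\sum_{k=1}^{N}P_{jk}H_{ik} & i\neq j .
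\end{cases}\label{eq:poisson}
\end{align}
The pair walk can reach the diagonal from every state, so \eq{poisson} has exactly one solution. For $F=\one\one^{\T}$ and $h=0$, this solution is the matrix $\tau$ of expected meeting times.

Treated as an unstructured linear system, \eq{poisson} costs $O(N^{2\omega+\eps})$ operations, where $\omega$ is the exponent of matrix multiplication. The best direct method that we know of is due to \citet{mcavoy2026}. For undirected graphs and symmetric sources, it takes $O(N^{3}\log^{2}N)$ operations and $\Theta(N^{2})$ space, with $O(N^{3})$ operations per additional source. It writes \eq{poisson} as a Sylvester equation with an unknown diagonal correction, passes to the eigenbasis of $P$ as in \citet{bartels}, and finds the correction from a system with $N+1$ unknowns. A similar correction is used for SimRank \citep{maehara}. If an approximation suffices, then iterative methods can be faster; on undirected graphs, for example, the solver of \citet{spielman} applies to the pair system. Their cost grows with the required accuracy, and we are concerned here with the exact solution.

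The expensive step of McAvoy's algorithm is to form the matrix of the correction system. Each of its $N^{2}$ entries is a quadratic form in a different vector of length $N$. Writing these vectors down already takes $N^{3}$ operations, so substituting fast matrix multiplication into that algorithm does not make it subcubic.

We show that the entries can be computed together without writing down the vectors. This gives a deterministic algorithm for \eq{poisson} that uses $O(N^{2.589})$ exact arithmetic operations and $\Theta(N^{2})$ space, with $O(N^{\omega+\eps})$ operations per additional source (Theorem~\ref{thm:main}). It needs neither reversibility of $P$ nor symmetry of $F$. The value $2.589$ relies on the matrix multiplication bounds in the preprints of \citet{openai}, \citet{uznanski}, and \citet{amanov}; the earlier bounds of \citet{alman} give $2.661$, and Strassen's algorithm alone gives $2.969$. For exact algebraic algorithms, we also prove lower bounds of order $N^{\omega}$ on the cost per source and on the cost of computing $\tau$ (Theorem~\ref{thm:lower}). The per-source exponent is therefore exactly $\omega$. \sect{algorithm} contains the algorithm and the lower bounds, and \sect{evol} turns to evolutionary dynamics.

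\section{Algorithm}\label{sec:algorithm}

\subsection{Model and standard tools}\label{sec:tools}
An operation is an addition, subtraction, multiplication, division, or comparison of real numbers, and space is the number of values stored. For $k>0$, let $\omega(k)$ be the infimum of all $x$ such that an $n\times\lceil n^{k}\rceil$ matrix can be multiplied by an $\lceil n^{k}\rceil\times n$ matrix using a bilinear algorithm with $O(n^{x})$ multiplications. Then $\omega=\omega(1)$. We call a computation \emph{fast} if, for every $\eps>0$, it can be done deterministically in $O(N^{\omega+\eps})$ operations and $O(N^{2})$ space. A sequence of polylogarithmically many fast computations is fast, provided that only $O(N^{2})$ values are kept between them. We use four standard facts.

\begin{enumerate}
\item[(F1)] A product of shape $n\times O(n^{k})\times n$ has a bilinear algorithm that runs in $O(n^{\omega(k)+\eps})$ operations and $O(n^{2}+n^{1+k})$ space. (Fix an algorithm for the shape $q\times\lfloor q^{k}\rfloor\times q$ with $q$ large, cut the inner dimension into $O(n^{\eps/2})$ pieces, and recurse depth first.)
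\item[(F2)] For matrices with $O(N)$ rows and columns, it is fast to multiply, invert, find a maximal independent set of columns, and solve a consistent system with $O(N)$ right-hand sides \citep{ibarra,jeannerod}.
\item[(F3)] For an $N\times N$ matrix $B$ and a matrix $G$ with $O(N)$ columns $v_{1},v_{2},\dots$, let $\langle G\rangle$ be the smallest $B$-invariant subspace containing these columns. It is fast to find a basis of $\langle G\rangle$ made of \emph{chains} $v_{i},Bv_{i},\dots ,B^{n_{i}-1}v_{i}$ with $n_{i}\geqslant 0$, and to find the characteristic polynomial of $B$ \citep{keller}. (The method doubles the chains $O(\log N)$ times and discards dependent vectors each time, so it holds only $O(N)$ vectors.)
\item[(F4)] For polynomials of degree $O(N)$, products, remainders, modular inverses, and squarefree decompositions are fast \citep{gathen}.
\end{enumerate}

We write $\odot$ for the entrywise product. The coefficient of $z^{t}$ in a polynomial matrix $Z$ is $Z_{t}$, and linear functionals on polynomials act on polynomial matrices entry by entry.

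\subsection{Diagonal extension and deflation}\label{sec:extension}
Let $L\coloneqq\frac{1}{2}(I-P)$ and $\mathcal{L}(X)\coloneqq LX+XL^{\T}$. As in \citet{mcavoy2026}, we restate \eq{poisson} as
\begin{align}
\mathcal{L}(H) &= F+D , \qquad H_{ii}=h_{i}\quad (i=1,\dots ,N) , \label{eq:slack}
\end{align}
with an unknown matrix $D=\diag(d_{1},\dots ,d_{N})$. The operator $\mathcal{L}$ annihilates $\one\one^{\T}$, and our first task is to remove this singularity without using an eigenbasis.

Let $\pi$ be the stationary distribution of $P$, and set $Q\coloneqq\one\pi^{\T}$ and $A\coloneqq L+Q$. Since $P$ is irreducible, zero is a simple eigenvalue of $L$, and the other eigenvalues of $L$ have positive real part. Since $LQ=QL=0$, passing to $A$ replaces the zero eigenvalue by $1$ and keeps the others. Hence $A$ and $-A$ have no common eigenvalue, and for every $C$ the equation
\begin{align}
AX+XA^{\T} &= C \label{eq:lyapunov}
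\end{align}
has a unique solution, which we call $\mathcal{S}(C)$. With $K\coloneqq A^{-1}(I+A)^{-1}$, define
\begin{align}
\mathcal{G}(C) &\coloneqq \mathcal{S}(C)+KCQ^{\T}+QCK^{\T} . \label{eq:green}
\end{align}
For $X=\mathcal{S}(C)$, multiply \eq{lyapunov} on the left by $Q$, or on the right by $Q^{\T}$. Because $QA=Q$, we get $QX=QC(I+A^{\T})^{-1}$ and $XQ^{\T}=(I+A)^{-1}CQ^{\T}$. We also have $LK=(I+A)^{-1}-\frac{1}{2}Q$. Therefore,
\begin{align}
\mathcal{L}(\mathcal{G}(C)) &= C-QX-XQ^{\T}+LKCQ^{\T}+QC(LK)^{\T} \nonumber \\
&= C-QCQ^{\T} = C-(\pi^{\T}C\pi)\,\one\one^{\T} . \label{eq:green_identity}
\end{align}

Let $e_{j}$ be the $j$th coordinate vector, and put
\begin{align}
M_{ij}^{0} &\coloneqq \mathcal{S}(e_{j}e_{j}^{\T})_{ii} , &
M_{ij} &\coloneqq \mathcal{G}(e_{j}e_{j}^{\T})_{ii} = M_{ij}^{0}+2\pi_{j}K_{ij} , &
f_{i} &\coloneqq \mathcal{G}(F)_{ii} . \label{eq:M}
\end{align}
By \eq{green_identity}, the matrix $H=\mathcal{G}(F+D)+\eta\one\one^{\T}$ satisfies \eq{slack} whenever
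\begin{align}
\begin{pmatrix} 0 & (\pi\odot\pi)^{\T} \\ \one & M \end{pmatrix}
\begin{pmatrix} \eta \\ d \end{pmatrix}
&= \begin{pmatrix} -\pi^{\T}F\pi \\ h-f \end{pmatrix} . \label{eq:bordered}
\end{align}
This system is nonsingular. Indeed, a vector $(\eta ,d)$ in its kernel gives a solution $H$ of \eq{poisson} with $F=0$ and $h=0$. Uniqueness forces $H=0$, so $D=\mathcal{L}(H)=0$, and then $\eta=0$.

It remains to apply $\mathcal{S}$ and to form $M^{0}$. Both tasks can be carried out with $A\oplus I$ in place of $A$ and $C\oplus 0$ in place of $C$. In Sections~\ref{sec:adjugate}--\ref{sec:hadamard}, we may therefore assume that $N=2^{J}$ with $J\geqslant 1$.

\subsection{Decomposition of the adjugate}\label{sec:adjugate}
Our substitute for an eigenbasis is a short description of $\adj(zI-B)$, which has $N^{3}$ coefficients. Here, $B$ is any real $N\times N$ matrix. For a power of two $n\leqslant N$, a \emph{product of scale $n$} is an expression $U(z)V(z)$ in which $U$ is $N\times (2N/n)$, $V$ is $(2N/n)\times N$, and all entries are polynomials of degree less than $n$. We store only the two factors, which have $O(N^{2})$ coefficients at every scale.

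Thin polynomial matrices were used to encode the powers of a generic matrix by \citet{karczmarz}, building on \citet{sankowski}. Those constructions start from the Frobenius normal form. We work directly with chains, which lets us treat all matrices deterministically and keep track of space. The first lemma reduces the number of generators of an invariant subspace. Its Wronskian argument comes from the subspace designs of \citet{guruswami}.

\begin{lemma}\label{lem:generators}
Let $1\leqslant m\leqslant N$, and let $G$ have $b\leqslant N$ columns, where $b=O(m\log N)$. Suppose that the restriction of $B$ to $\langle G\rangle$ has at most $m$ Jordan blocks for each eigenvalue. Then it is fast to find a matrix $G'$ with at most $\min\{N,2m(J+1)\}$ columns and $\langle G'\rangle=\langle G\rangle$.
\end{lemma}
\begin{proof}
Let $\Gamma_{\theta}$ be the $b\times 2m$ matrix with entries $\binom{i}{j}\theta^{i-j}$, for $0\leqslant i<b$ and $0\leqslant j<2m$. If a row vector $u$ is read as a polynomial of degree less than $b$, then $u\Gamma_{\theta}$ lists its first $2m$ Taylor coefficients at $\theta$. We claim that a complex $\delta\times b$ matrix $\phi$ of rank $\delta\leqslant m$ satisfies
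\begin{align}
\sum_{\theta}\left(\delta-\rank(\phi\Gamma_{\theta})\right) &\leqslant \delta b/m \label{eq:design}
\end{align}
for any set of distinct values $\theta$. The rows of $\phi$ are independent polynomials, so their Wronskian is a nonzero polynomial of degree at most $\delta b$. If $\phi\Gamma_{\theta}$ has rank $\delta-e$, then after an invertible change of rows, $e$ of these polynomials vanish to order at least $2m$ at $\theta$. Their derivatives of order less than $\delta$ vanish to order at least $m$, so the Wronskian vanishes to order at least $em$. Counting its roots proves \eq{design}.

Let $\mathcal{V}\coloneqq\langle G\rangle$, let $\mathcal{K}\subseteq\mathcal{V}$ be invariant, and let $\mathcal{Q}\coloneqq\mathcal{V}/\mathcal{K}$. To count dimensions, we may extend scalars to $\mathbb{C}$. Write $\mathcal{Q}_{\zeta}$ for the generalized eigenspace of $\zeta$ in $\mathcal{Q}$, and consider the layers
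\begin{align*}
\mathcal{Q}_{\zeta ,t} &\coloneqq (B-\zeta)^{t}\mathcal{Q}_{\zeta}\big/(B-\zeta)^{t+1}\mathcal{Q}_{\zeta} \qquad (t\geqslant 0) ,
\end{align*}
whose dimensions add up to $\dim\mathcal{Q}$. Projecting to $\mathcal{Q}_{\zeta}$ and applying $(B-\zeta)^{t}$ induces a surjection from $\mathcal{V}/(B-\zeta)\mathcal{V}$ onto $\mathcal{Q}_{\zeta ,t}$. The former space has dimension at most $m$, by hypothesis, and it is spanned by the columns of $G$ because $B$ acts on it as a scalar. Thus, $\dim\mathcal{Q}_{\zeta ,t}\leqslant m$, and composing with $G$ gives a surjection $\phi_{\zeta ,t}:\mathbb{C}^{b}\to\mathcal{Q}_{\zeta ,t}$.

The image of $\langle G\Gamma_{\theta}\rangle$ in $\mathcal{Q}$ is preserved by polynomials in $B$, which include the spectral projections. Its dimension is therefore at least $\sum_{\zeta ,t}\rank(\phi_{\zeta ,t}\Gamma_{\theta})$. Summing \eq{design} over the layers shows that, for some $\theta\in\{1,\dots ,\lceil 2b/m\rceil\}$, this image has codimension at most $\frac{1}{2}\dim\mathcal{Q}$.

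Now start with no generators and $\mathcal{K}=0$. In each round, use (F3) to find which of these $O(\log N)$ values of $\theta$ maximizes $\dim(\mathcal{K}+\langle G\Gamma_{\theta}\rangle)$. Append the $2m$ columns of $G\Gamma_{\theta}$ to the generators of $\mathcal{K}$, and drop all generators with empty chains, which leaves at most $N$. Each round at least halves $\dim\mathcal{Q}$, so $\mathcal{K}=\mathcal{V}$ after $J+1$ rounds.
\end{proof}

\begin{lemma}\label{lem:adjugate}
For every real $N\times N$ matrix $B$, there is a decomposition
\begin{align}
\adj(zI-B) &= \sum_{\nu}c^{\nu}(z)\,U^{\nu}(z)V^{\nu}(z) \label{eq:decomposition}
\end{align}
with $O(\log^{3}N)$ terms, in which each $c^{\nu}$ is a scalar polynomial of degree at most $N$ and each $U^{\nu}V^{\nu}$ is a product of some scale. Listing the terms, one at a time, is fast.
\end{lemma}
\begin{proof}
\emph{A sequence of divisors.} Let $\chi(z)=\prod_{\zeta}(z-\zeta)^{a_{\zeta}}$ be the characteristic polynomial of $B$, and let $m_{s}\coloneqq N/2^{s}$. Define $\chi_{0}\coloneqq 1$ and
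\begin{align*}
\chi_{s}(z) &\coloneqq \prod_{\zeta}(z-\zeta)^{\lfloor a_{\zeta}/m_{s}\rfloor} \qquad (1\leqslant s\leqslant J) .
\end{align*}
These polynomials are obtained from the squarefree decomposition of $\chi$, without finding its roots. They satisfy $\deg\chi_{s}\leqslant 2^{s}$, $\chi_{s}\mid\chi_{s+1}$, and $\chi_{J}=\chi$. Put $E_{s}\coloneqq\chi_{s}(B)$, so that $E_{0}=I$ and $E_{J}=0$. The restriction of $B$ to $\im E_{s}$ has at most $m_{s}$ Jordan blocks per eigenvalue. This is trivial for $s=0$. For $s\geqslant 1$, each Jordan block of $B$ for $\zeta$ contributes at most one block, and it contributes none unless its size exceeds $a_{\zeta}/m_{s}$.

\emph{One stage.} For $s=0,\dots ,J-1$, we begin stage $s$ with $E_{s}$ and with a matrix $G_{s}$ that has at most $\min\{N,2m_{s}(J+1)\}$ columns and satisfies $\langle G_{s}\rangle=\im E_{s}$. Initially, $G_{0}=I$. Find a basis of chains for $\im E_{s}$ by (F3), and cut it into chains of length at most $2^{s}$. The cuts create at most $N/2^{s}=m_{s}$ new chains, so we can group the chains into at most $2J+3$ batches of at most $m_{s}$ each. Let $G^{\beta}$ be the $N\times m_{s}$ matrix of initial vectors in batch $\beta$, padded with zeros. Expressing the columns of $E_{s}$ in this basis gives
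\begin{align}
E_{s} &= \sum_{\beta}\sum_{t<2^{s}}B^{t}G^{\beta}Z_{t}^{\beta} , \label{eq:coordinates}
\end{align}
where each $Z^{\beta}(z)$ is an $m_{s}\times N$ polynomial matrix of degree less than $2^{s}$. The coefficients $Z_{t}^{\beta}$ have at most $N$ nonzero rows in total.

For an $m_{s}\times N$ polynomial matrix $Z$, define
\begin{align*}
\partial^{\beta}Z &\coloneqq \sum_{0\leqslant b<a}z^{a-1-b}B^{b}G^{\beta}Z_{a} .
\end{align*}
With $\mathcal{R}\coloneqq (zI-B)^{-1}$, the identity $z^{a}\mathcal{R}=\sum_{b<a}z^{a-1-b}B^{b}+\mathcal{R}B^{a}$ gives
\begin{align}
\mathcal{R}G^{\beta}Z &= \partial^{\beta}Z+\mathcal{R}\sum_{t}B^{t}G^{\beta}Z_{t} . \label{eq:division}
\end{align}
Let $g\coloneqq\chi_{s+1}/\chi_{s}$. By \eq{coordinates},
\begin{align}
E_{s+1} &= g(B)E_{s} = \sum_{\beta}\sum_{t}B^{t}G^{\beta}(gZ^{\beta})_{t} . \label{eq:next}
\end{align}
Apply \eq{division} to $Z^{\beta}$ and divide by $\chi_{s}$; then apply it to $gZ^{\beta}$ and divide by $\chi_{s+1}$. The two left-hand sides agree, so summing over $\beta$ yields
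\begin{align}
\frac{\mathcal{R}E_{s}}{\chi_{s}}-\frac{\mathcal{R}E_{s+1}}{\chi_{s+1}} &= \sum_{\beta}\left(\frac{\partial^{\beta}(gZ^{\beta})}{\chi_{s+1}}-\frac{\partial^{\beta}Z^{\beta}}{\chi_{s}}\right) . \label{eq:telescope}
\end{align}
Summed over all stages, the left-hand side telescopes to $\mathcal{R}$. Hence $\adj(zI-B)=\chi\mathcal{R}$ is a sum of $O(J^{2})$ matrices of the form $\partial^{\beta}Z$, each multiplied by a polynomial $\chi/\chi_{s+1}$ or $-\chi/\chi_{s}$. At stage $s$, we have $\deg Z<2^{s+2}$.

\emph{Separating the scales.} Classify the pairs $b<a<2^{s+2}$ by the highest binary digit in which they differ. That is, write $b=2\ell n+b'$ and $a=(2\ell+1)n+a'$, where $n$ is a power of two and $0\leqslant a',b'<n$. Then
\begin{align}
\partial^{\beta}Z &= \sum_{n\in\{1,2,4,\dots ,2^{s+1}\}}\ \sum_{0\leqslant\ell<2^{s+1}/n}\left(\sum_{b'<n}z^{n-1-b'}B^{2\ell n+b'}G^{\beta}\right)\left(\sum_{a'<n}z^{a'}Z_{(2\ell+1)n+a'}\right) . \label{eq:dyadic}
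\end{align}
For fixed $n$, the sum over $\ell$ is a single product with inner dimension $m_{s}2^{s+1}/n=2N/n$, so it is a product of scale $n$. This proves \eq{decomposition}, with $O(J^{3})$ terms.

\emph{Cost.} We process one batch at a time. The matrices $B^{t}G^{\beta}$ with $t<2^{s+2}$ have $4N$ columns in all and are found by repeated doubling with $B,B^{2},B^{4},\dots$. The coefficients of $gZ^{\beta}$, and the contribution of the batch to \eq{next}, each require one product of matrices of size $O(N)$. The factors in \eq{dyadic} are rearrangements of these data. The same doubling, applied to $m_{s}$ columns at a time, gives $g(B)G_{s}$, which generates $\im E_{s+1}$. Lemma~\ref{lem:generators}, with $m=m_{s+1}$, then supplies $G_{s+1}$. Every stage is fast.
\end{proof}

\subsection{Sylvester equations}\label{sec:sylvester}
Let $p(z)\coloneqq\det(zI-A)$ and $q(z)\coloneqq\det(zI+A)$, which are coprime. Solving a Sylvester equation through the characteristic polynomial is classical \citep{jameson}, and a polynomial can be evaluated at a matrix in nearly matrix multiplication time \citep{giesbrecht,storjohann}. The operation count in the next lemma follows from those results. We include a proof that also gives the bound on space.

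\begin{lemma}\label{lem:sylvester}
Given $A$ and $C$, computing $\mathcal{S}(C)$ is fast.
\end{lemma}
\begin{proof}
With $X=\mathcal{S}(C)$, we have
\begin{align*}
B &\coloneqq \begin{pmatrix} A & C \\ 0 & -A^{\T}\end{pmatrix}
= \begin{pmatrix} I & -X \\ 0 & I\end{pmatrix}\begin{pmatrix} A & 0 \\ 0 & -A^{\T}\end{pmatrix}\begin{pmatrix} I & X \\ 0 & I\end{pmatrix} .
\end{align*}
Since $p(A)=0$, the two right-hand blocks of $p(B)$ are $-Xp(-A^{\T})$ and $p(-A^{\T})$. The latter is invertible, so it is enough to compute $p(B)$.

Let $\chi$ be the characteristic polynomial of $B$, and let $\lambda_{0}(u)$ be the coefficient of $z^{2N-1}$ in $pu\bmod\chi$. The matrix $\adj(zI-B)$ has leading term $z^{2N-1}I$ and satisfies $z\adj(zI-B)\equiv B\adj(zI-B)$ modulo $\chi$. Therefore, $p(B)=\lambda_{0}(\adj(zI-B))$. Apply Lemma~\ref{lem:adjugate} in dimension $2N$. A term $cUV$ contributes $\sum_{a,b}\lambda_{0}(cz^{a+b})U_{a}V_{b}$, which is a product of three block matrices of size $O(N)$. The required scalars take $O(N^{2})$ operations, by repeated multiplication by $z$ modulo $\chi$.
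\end{proof}

\subsection{Diagonal correction}\label{sec:correction}
Let $\overline{q}$ be the inverse of $q$ modulo $p$, and let $\lambda(u)$ be the coefficient of $z^{N-1}$ in $\overline{q}u\bmod p$. If $X=\mathcal{S}(C)$, then $C=X(zI+A)^{\T}-(zI-A)X$, and so
\begin{align*}
\adj(zI-A)\,C\,\adj(zI+A)^{\T} &= q\,\adj(zI-A)\,X-p\,X\,\adj(zI+A)^{\T} .
\end{align*}
The functional $\lambda$ sends the first term on the right to $X$ and the second to zero. Taking $C=e_{j}e_{j}^{\T}$ and reading off the entry $(i,i)$, we obtain
\begin{align}
M^{0} &= \lambda\big(\adj(zI-A)\odot\adj(zI+A)\big) . \label{eq:M_adjugate}
\end{align}
After substituting \eq{decomposition} for $B=A$ and for $B=-A$, we are left with $O(\log^{6}N)$ pairs of terms. The two terms in a pair may have very different scales. The next lemma brings both to the smaller one.

\begin{lemma}\label{lem:pairing}
Let $UV$ and $U'V'$ be products of scales $n\leqslant n'$, and let $c$ and $c'$ be polynomials of degree at most $N$. With $R\coloneqq 3n$ and $m\coloneqq 2N/n$, it is fast to find real $N\times m$ matrices $X_{r},X_{r}'$ and real $m\times N$ matrices $Y_{r},Y_{r}'$ such that
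\begin{align}
\lambda\big(cc'\,(UV)\odot(U'V')\big) &= \sum_{r=1}^{R}(X_{r}Y_{r})\odot(X_{r}'Y_{r}') . \label{eq:hadamard}
\end{align}
\end{lemma}
\begin{proof}
Write $V'=\sum_{0\leqslant\ell<n'/n}z^{\ell n}V^{(\ell)}$ with $\deg V^{(\ell)}<n$. Let $\psi_{1},\dots ,\psi_{R}$ be the Lagrange polynomials for the points $1,\dots ,R$. Since $(UV)_{ij}V_{kj}^{(\ell)}$ has degree less than $R$,
\begin{align*}
(UV)_{ij}V_{kj}^{(\ell)} &= \sum_{r=1}^{R}\big(U(r)V(r)\big)_{ij}\,V_{kj}^{(\ell)}(r)\,\psi_{r} .
\end{align*}
Multiply by $cc'z^{\ell n}U_{ik}'$, sum over $\ell$ and $k$, and apply $\lambda$. The result is \eq{hadamard}, with $X_{r}\coloneqq U(r)$, $Y_{r}\coloneqq V(r)$, and
\begin{align*}
(X_{r}')_{i,(\ell ,k)} &\coloneqq \lambda\big(cc'z^{\ell n}\psi_{r}U_{ik}'\big) , &
(Y_{r}')_{(\ell ,k),j} &\coloneqq V_{kj}^{(\ell)}(r) .
\end{align*}
There are $(n'/n)(2N/n')=m$ pairs $(\ell ,k)$, as required.

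The values $\lambda(cc'z^{t})$ for $t<5N$ take $O(N^{2})$ operations, and the coefficients of the $\psi_{r}$ come from inverting a Vandermonde matrix. One product of size $O(N)$ then gives the $n'\times 3n'$ table of values $\lambda(cc'z^{\ell n+a}\psi_{r})$, with rows $a<n'$ and columns $(\ell ,r)$. Multiplying the $N\times 2N$ matrix of coefficients of $U'$ by the Kronecker product of this table with $I_{2N/n'}$ gives all of the $X_{r}'$ at once. The other three families are obtained in the same way, with a Vandermonde matrix in place of the table.
\end{proof}

\subsection{Sums of entrywise products and complexity}\label{sec:hadamard}
In \eq{hadamard}, we always have $Rm=6N$. When $m$ is large, there are few terms, and we can compute each of them. When $m$ is small, the whole sum is one matrix product with inner dimension $Rm^{2}$. The resulting balance is the one that \citet{yuster} found for dominance products. In the second case, however, the factors may have far more than $N^{2}$ entries, so we have to multiply them without storing them. For $0<\mu\leqslant 1/2$, let
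\begin{align}
\gamma_{\mu} &\coloneqq \max\left\{1-\mu+\omega(\mu) ,\ \ \omega(1+\mu) ,\ \ (2+\mu)\left(1+\tfrac{\mu}{2}(\omega-2)\right)\right\} , \label{eq:gamma}
\end{align}
and let $\gamma\coloneqq\inf_{\mu}\gamma_{\mu}$. Note that $\gamma\geqslant\omega$.

\begin{lemma}\label{lem:hadamard}
If $Rm=6N$, then for every $\eps>0$, the right-hand side of \eq{hadamard} can be computed in $O(N^{\gamma+\eps})$ operations and $O(N^{2})$ space.
\end{lemma}
\begin{proof}
It suffices to fix $\mu$ and prove the bound $O(N^{\gamma_{\mu}+2\eps})$. If $m\geqslant N^{\mu}$, we accumulate the terms one by one, cutting each inner dimension into pieces of size at most $\lceil N^{\mu}\rceil$. In all, this takes $O(N^{1-\mu})$ products of shape $N\times\lceil N^{\mu}\rceil\times N$, and the claim follows from (F1).

Suppose that $m<N^{\mu}$. The sum equals $\mathsf{X}\mathsf{Y}$, where
\begin{align*}
\mathsf{X}_{i,(r,k,k')} &\coloneqq (X_{r})_{ik}(X_{r}')_{ik'} , &
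\mathsf{Y}_{(r,k,k'),j} &\coloneqq (Y_{r})_{kj}(Y_{r}')_{k'j} .
\end{align*}
Let $a\coloneqq\lceil N^{\mu/(2+\mu)}\rceil$ and $b\coloneqq\lceil a^{1+\mu}\rceil$, so that $m<ab=\Theta(N^{\mu})$. Since $R>N^{1-\mu}\geqslant N^{\mu}$, we have $b=O(R)$. After padding with zeros, which changes the dimensions by constant factors, we may assume that $a\mid N$ and $b\mid R$. Write $i=(i_{1},i_{2})$, $j=(j_{1},j_{2})$, and $r=(r_{1},r_{2})$, where $i_{1}$ and $j_{1}$ take $a$ values and $r_{1}$ takes $b$ values. Then $\mathsf{X}$ is an $a\times b$ array of blocks indexed by $(i_{1},r_{1})$, and $\mathsf{Y}$ is a $b\times a$ array of blocks. A block of $\mathsf{X}$ has $N/a$ rows and $Rm^{2}/b=O((N/a)^{1+\mu})$ columns. It therefore has $O((N/a)^{2+\mu})=O(N^{2})$ entries, as does a block of $\mathsf{Y}$.

To these arrays we apply the bilinear algorithm of (F1) for the shape $a\times b\times a$, which has $O(a^{\gamma_{\mu}+\eps})$ multiplications. Each one multiplies a linear combination of blocks of $\mathsf{X}$ by a linear combination of blocks of $\mathsf{Y}$, and it adds multiples of the result to blocks of the output. Its $O(ab)$ coefficients are products of $O(\log N)$ coefficients of a fixed algorithm and are generated when needed. We carry out these multiplications one at a time.

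Consider a combination of the blocks of $\mathsf{X}$ with coefficients $\kappa_{i_{1}r_{1}}$. Its entry in row $i_{2}$ and column $(r_{2},k,k')$ is
\begin{align*}
\sum_{i_{1},r_{1}}\kappa_{i_{1}r_{1}}\,\big(X_{(r_{1},r_{2})}\big)_{(i_{1},i_{2}),k}\,\big(X_{(r_{1},r_{2})}'\big)_{(i_{1},i_{2}),k'} .
\end{align*}
For fixed $(i_{2},r_{2})$, these entries form a matrix product of shape $m\times ab\times m$, whose factors are read from the input. Since $m<ab$, it costs $O(ab\,m^{\omega-1+\eps})$ operations. There are $NR/(ab)$ pairs $(i_{2},r_{2})$, so the whole combination is formed in $O(N^{2+\mu(\omega-2)+\eps})$ operations and $O(N^{2})$ space. Because $N/a=\Theta(N^{2/(2+\mu)})$, the third entry in \eq{gamma} bounds this count by $O((N/a)^{\gamma_{\mu}}N^{\eps})$. The same applies to $\mathsf{Y}$.

By (F1), multiplying the two combinations takes $O((N/a)^{\gamma_{\mu}+\eps})$ operations and $O(N^{2})$ space. Updating the output takes $O(N^{2})$ operations, which is within the bound for forming a combination. The total is $O(a^{\gamma_{\mu}+\eps}(N/a)^{\gamma_{\mu}}N^{\eps})=O(N^{\gamma_{\mu}+2\eps})$.
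\end{proof}

\subsection{The complete algorithm}\label{sec:complete}
Algorithm~\ref{alg:main} collects the preceding steps, and Theorem~\ref{thm:main} gives its cost.

\begin{algorithm}[ht]
\caption{Subcubic solution of the Poisson equation}\label{alg:main}
\begin{algorithmic}[1]
\Require Irreducible transition matrix $P$, source $F$, and boundary values $h$
\Ensure The matrix $H$ satisfying \eq{poisson}
\Statex \textit{Setup (once per graph):}
\State Compute $\pi$, $A$, $K$, and the polynomials $p$ and $\overline{q}$; set $M^{0}=0$ \hfill $O(N^{\omega+\eps})$
\For{each pair of terms of $\adj(zI-A)$ and $\adj(zI+A)$ in \eq{decomposition}}
\State Find $X_{r},Y_{r},X_{r}',Y_{r}'$ by Lemma~\ref{lem:pairing} \hfill $O(N^{\omega+\eps})$
\State Add the sum in \eq{hadamard} to $M^{0}$ by Lemma~\ref{lem:hadamard} \hfill $O(N^{\gamma+\eps})$
\EndFor
\State Form $M$ from \eq{M} \hfill $O(N^{2})$
\Statex
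\Statex \textit{For each $F$ and $h$:}
\State Compute $\mathcal{G}(F)$ by Lemma~\ref{lem:sylvester} and \eq{green} \hfill $O(N^{\omega+\eps})$
\State Solve \eq{bordered} for $\eta$ and $d$ \hfill $O(N^{\omega+\eps})$
\State Return $H=\mathcal{G}(F+D)+\eta\one\one^{\T}$ \hfill $O(N^{\omega+\eps})$
\end{algorithmic}
\end{algorithm}

For the numerical exponents, we use the bounds
\begin{align}
\omega(k) &= 2 \quad (0<k\leqslant 1/2) , & \omega(k) &\leqslant 1+k+\frac{1}{4k} \quad (k\geqslant 1/2) \label{eq:rectangular}
\end{align}
of \citet[Corollary~1.2]{uznanski} and \citet[Theorem~1.2]{amanov}, which extend the bound $\omega\leqslant 9/4$ of \citet{openai}.

\begin{theorem}\label{thm:main}
Let $\eps>0$. On any weighted, strongly connected, directed graph with $N$ nodes, the Poisson equation for the lazy pair walk can be solved exactly and deterministically in $O(N^{\gamma+\eps})$ arithmetic operations and $\Theta(N^{2})$ space. After this setup, each additional source and choice of boundary values takes $O(N^{\omega+\eps})$ operations, in the same space. By \eq{rectangular},
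\begin{align*}
\gamma &\leqslant \frac{13-\sqrt{7}}{4} < 2.5886 ,
\end{align*}
so the two operation counts can be taken to be $O(N^{2.589})$ and $O(N^{2.251})$.
\end{theorem}
\begin{proof}
The loop computes $M^{0}$ by \eq{M_adjugate}, and the output solves \eq{poisson} by \sect{extension}. To run through the $O(\log^{6}N)$ pairs of terms, we list the terms for $A$ by Lemma~\ref{lem:adjugate} and, for each of them, list the terms for $-A$ afresh. Only two listings are in progress at any time, so they occupy $O(N^{2})$ space. Since $\odot$ is commutative, we can order each pair by scale and apply Lemmas~\ref{lem:pairing} and~\ref{lem:hadamard}. The logarithmic factors are absorbed by decreasing $\eps$. All other steps are fast, by (F2)--(F4) and Lemma~\ref{lem:sylvester}.

For the bound on $\gamma$, take $\mu=(\sqrt{7}-1)/4$. The first entry in \eq{gamma} is $3-\mu=(13-\sqrt{7})/4$. The second is at most $2+\mu+1/(4+4\mu)$, which is the same number. The third is at most $(2+\mu)(1+\mu/8)<2.54$.
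\end{proof}

Subcubic time does not depend on the newest bounds, as Table~\ref{tab:exponents} shows. Its second row follows from cutting rectangular products into square ones, which gives $\omega(\mu)\leqslant 2+\mu(\omega-2)$ and $\omega(1+\mu)\leqslant\omega+\mu$. Its third row uses the convexity of $\omega(k)$ and the values $\omega(0.34)\leqslant 2.00052$, $\omega\leqslant 2.371339$, and $\omega(1.5)\leqslant 2.794633$ of \citet{alman}.

\begin{table}[ht]
\centering
\caption{Operation counts for \eq{poisson}. The first row is for undirected graphs and symmetric sources. The others are for Algorithm~\ref{alg:main}, with three choices of matrix multiplication. All four use $\Theta(N^{2})$ space.}\label{tab:exponents}
\small
\begin{tabular}{llll}
\toprule
Method & $\mu$ & setup & per source \\
\midrule
\citet{mcavoy2026} & & $O(N^{3}\log^{2}N)$ & $O(N^{3})$ \\
\midrule
Algorithm~\ref{alg:main} with \citet{strassen1969} & $0.1615$ & $O(N^{2.969})$ & $O(N^{2.808})$ \\
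Algorithm~\ref{alg:main} with \citet{alman} & $0.34$ & $O(N^{2.661})$ & $O(N^{2.372})$ \\
Algorithm~\ref{alg:main} with \eq{rectangular} & $(\sqrt{7}-1)/4$ & $O(N^{2.589})$ & $O(N^{2.251})$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower bounds}\label{sec:lower}
Matrix multiplication cannot be avoided in Theorem~\ref{thm:main}. By an \emph{algebraic algorithm} we mean an algebraic computation tree, which may use the four arithmetic operations, branch on comparisons, and contain arbitrary real constants. The rank of a bilinear map is the least number of multiplications in a bilinear algorithm for it. Its border rank is at most $r$ if it lies in the Zariski closure of the complex bilinear maps of rank at most $r$. The rank and the border rank of $n\times n$ matrix multiplication are both at least $n^{\omega}$, and $\omega$ is the same over $\mathbb{R}$ and $\mathbb{C}$ (\citealp{bini}; \citealp[Chapter~15]{burgisser}). The idea of extracting a bilinear algorithm from the Taylor expansion of a computation goes back to \citet{strassen1973}.

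\begin{theorem}\label{thm:lower}
Let $N\geqslant 12$.
\begin{enumerate}
\item[(a)] There is a weighted, undirected, connected graph on $N$ nodes for which every algebraic algorithm that solves \eq{poisson} exactly, for all symmetric $F$ and $h=0$, needs at least $\frac{1}{2}\lfloor N/3\rfloor^{\omega}$ arithmetic operations in the worst case. The algorithm may depend arbitrarily on the graph.
\item[(b)] Every algebraic algorithm that computes $\tau$ exactly from $W$, for all weighted, undirected, connected graphs on $N$ nodes, needs at least $\frac{1}{2}\lfloor N/6\rfloor^{\omega}$ arithmetic operations in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal{X}$ be the space of symmetric matrices with zero diagonal, and let $\mathcal{W}\subset\mathcal{X}$ be the open set on which all off-diagonal entries are positive. Write $\off(X)$ for $X$ with its diagonal set to zero. For $W\in\mathcal{W}$, the operator
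\begin{align*}
\mathcal{L}_{W}(X) &\coloneqq X-\tfrac{1}{2}\off\left(PX+XP^{\T}\right)
\end{align*}
is invertible on $\mathcal{X}$, and for $F\in\mathcal{X}$ and $h=0$, the solution of \eq{poisson} is $\mathcal{L}_{W}^{-1}(F)$. The inputs that follow a given path in a computation tree form a semialgebraic set. There are countably many paths, so in both parts some path is followed on a nonempty open set of inputs.

(a) Suppose that every $W\in\mathcal{W}$ has an algorithm with at most $s$ arithmetic operations. Differentiate the computation with respect to $F$, at a point of an open set on which the path is constant. The result is a linear circuit for $\mathcal{L}_{W}^{-1}$ with at most $s$ gates, each of which takes a linear combination of two inputs or earlier gates. There are finitely many wirings of such a circuit. For a fixed wiring, the operator computed is a polynomial function $\Psi(\theta)$ of the coefficients $\theta\in\mathbb{R}^{2s}$ on the wires. Each $\partial\Psi/\partial\theta_{e}$ has rank at most one, since it is the linear form carried into wire $e$ times the vector that records how the gate at the end of $e$ affects the outputs.

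For each wiring, the set of $W$ with $\mathcal{L}_{W}^{-1}\in\im\Psi$ is semialgebraic. These sets cover $\mathcal{W}$, so one of them has nonempty interior. By semialgebraic choice and $C^{1}$ cell decomposition \citep[Chapters~6 and~7]{dries}, there is a $C^{1}$ function $\theta(W)$ on a smaller open set such that $\Psi(\theta(W))=\mathcal{L}_{W}^{-1}$. Fix $W$ in that set, and let a dot denote the derivative in a direction $\Delta\in\mathcal{X}$. Differentiating, and composing with $\mathcal{L}_{W}$ on both sides, gives
\begin{align}
\tfrac{1}{2}\off\big(\dot{P}X+X\dot{P}^{\T}\big) &= \sum_{e=1}^{2s}\dot{\theta}_{e}\left(\mathcal{L}_{W}\,\frac{\partial\Psi}{\partial\theta_{e}}\,\mathcal{L}_{W}\right)(X) . \label{eq:rank}
\end{align}
Each $\dot{\theta}_{e}$ is linear in $\Delta$, so the left-hand side, as a bilinear map of $(\Delta ,X)$, has rank at most $2s$.

Choose disjoint sets of nodes $I_{1},I_{2},I_{3}$ of size $n=\lfloor N/3\rfloor$. Restrict $\Delta$ to the block $I_{1}\times I_{2}$ and its transpose, and restrict $X$ to the block $I_{2}\times I_{3}$ and its transpose. The $I_{1}\times I_{3}$ block on the left of \eq{rank} is then $\frac{1}{2}\dot{P}_{I_{1}I_{2}}X_{I_{2}I_{3}}$. For $i\in I_{1}$ and $j\in I_{2}$, we have $w_{i}\dot{P}_{ij}=\Delta_{ij}-P_{ij}\sum_{k\in I_{2}}\Delta_{ik}$. Since $\sum_{j\in I_{2}}P_{ij}<1$, the linear map $\Delta_{I_{1}I_{2}}\mapsto\dot{P}_{I_{1}I_{2}}$ is invertible. Hence $n\times n$ matrix multiplication has rank at most $2s$, and $2s\geqslant n^{\omega}$.

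(b) Consider a path with at most $s$ arithmetic operations that is followed on an open subset of $\mathcal{W}$, and fix a point of this subset. By the product rule, the Hessian of $uv$ is a linear combination of the Hessians of $u$ and $v$ and of $du\otimes dv+dv\otimes du$. Applying this to $u=(u/v)v$ shows that a division also introduces only two new products of linear forms. By induction along the path, the Hessian of $W\mapsto\tau$ has rank at most $2s$ at every point of the subset. This Hessian is a rational function of $W$ with no poles in $\mathcal{W}$, so it has border rank at most $2s$ throughout $\mathcal{W}$.

We evaluate it at the complete graph $W_{0}\coloneqq(\one\one^{\T}-I)/(N-1)$. If $\Delta\in\mathcal{X}$ has zero row sums, then the graph $W_{0}+t\Delta$ has $P=W_{0}+t\Delta$. Expand its meeting times as $\tau_{0}+t\tau_{1}+t^{2}\tau_{2}+\cdots$, where $\tau_{0}=(N-1)(\one\one^{\T}-I)$. Comparing powers of $t$ gives $\mathcal{L}_{W_{0}}(\tau_{k+1})=\frac{1}{2}\off(\Delta\tau_{k}+\tau_{k}\Delta)$. Since $\mathcal{L}_{W_{0}}(\Delta)=\frac{N}{N-1}\Delta$, we find
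\begin{align*}
\tau_{1} &= -\frac{(N-1)^{2}}{N}\,\Delta , & \mathcal{L}_{W_{0}}(\tau_{2}) &= -\frac{(N-1)^{2}}{N}\off\left(\Delta^{2}\right) .
\end{align*}
By polarization, the map $(\Delta ,\Delta')\mapsto\off(\Delta\Delta'+\Delta'\Delta)$, on matrices in $\mathcal{X}$ with zero row sums, has border rank at most $2s$. Now let $I_{1},I_{2},I_{3}$ have size $2n$, where $n=\lfloor N/6\rfloor$, and let $\sigma\coloneqq\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Given $n\times n$ matrices $Y$ and $Z$, place $Y\otimes\sigma$ in the $I_{1}\times I_{2}$ block of $\Delta$ and $Z\otimes\sigma$ in the $I_{2}\times I_{3}$ block of $\Delta'$. Fill in the transposed blocks by symmetry and set all other entries to zero. Both matrices have zero row sums, and the $I_{1}\times I_{3}$ block of $\Delta\Delta'+\Delta'\Delta$ is $2YZ\otimes\sigma$. Thus, $2s\geqslant n^{\omega}$.
\end{proof}

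\subsection{Simultaneous moves}\label{sec:simultaneous}
If both walkers move at every step \citep{george}, then the Poisson equation becomes
\begin{align}
H-PHP^{\T} &= F+D , \qquad H_{ii}=h_{i}\quad (i=1,\dots ,N) , \label{eq:stein}
\end{align}
again with $D$ diagonal and unknown. This case is not covered by \citet{mcavoy2026}, but the classical Cayley transform reduces it to the setting above.

\begin{corollary}
If $P$ is irreducible and aperiodic, then \eq{stein} can be solved within the bounds of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
The chain $P\otimes P$ is irreducible, so the solution is unique. All eigenvalues of $P$ other than $1$ lie in the open unit disk. Let $T\coloneqq(I+P)^{-1}$, and redefine $L\coloneqq T-\frac{1}{2}I$. An eigenvalue $\zeta$ of $P$ corresponds to the eigenvalue $(1-\zeta)/(2+2\zeta)$ of $L$. Thus, as before, $LQ=QL=0$, zero is a simple eigenvalue of $L$, and the others have positive real part. Since $TP=I-T$, we have $T(H-PHP^{\T})T^{\T}=\mathcal{L}(H)$. Since also $\pi^{\T}T=\frac{1}{2}\pi^{\T}$, the argument of \sect{extension} applies with $C\mapsto\mathcal{G}(TCT^{\T})$ in place of $\mathcal{G}$. The correction matrix is now
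\begin{align*}
M &= \lambda\big((\adj(zI-A)T)\odot(\adj(zI+A)T)\big)+2\,(QT)\odot(KT) .
\end{align*}
To compute it, replace each factor $V^{\nu}$ in \eq{decomposition} by $V^{\nu}T$. This is fast and preserves the scale.
\end{proof}

\section{Applications to evolutionary dynamics}\label{sec:evol}

\subsection{Fixation probabilities}
Consider the social goods model of \citet{mcavoy2020} on a weighted, undirected, connected graph, in which a producer at $i$ pays $C_{ij}$ to give $j$ a benefit $B_{ij}$. Assume death-Birth updating, weak selection, and a uniformly placed initial mutant. The condition for selection to favor the fixation of producers over that of non-producers is linear in the meeting times \citep[see][Eq.~(17)]{mcavoy2026}. With $\Theta\coloneqq\tau\diag(\pi)P^{2}$, and after using $\pi^{\T}P^{2}=\pi^{\T}$ to cancel the constant terms, it reads
\begin{align}
\sum_{i,j=1}^{N}\left(\Theta_{ij}-\pi_{j}\tau_{ij}\right)B_{ij} &> \sum_{i,j=1}^{N}\Theta_{ii}C_{ij} . \label{eq:selection}
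\end{align}
Theorem~\ref{thm:main} gives $\tau$ and $\Theta$ exactly in $O(N^{2.589})$ operations and $\Theta(N^{2})$ space. Deciding \eq{selection} for any one social good then takes $O(N^{2})$ operations.

\subsection{Identity by state and mutation}
With mutation probability $0<u\leqslant 1$, the probabilities $\phi_{ij}$ that two individuals have the same type under neutral death-Birth updating satisfy \citep{mcavoy2022}
\begin{align*}
A_{u}\phi+\phi A_{u}^{\T} &= \tfrac{u}{2}\one\one^{\T}+D , \qquad \phi_{ii}=1\quad (i=1,\dots ,N) ,
\end{align*}
where $A_{u}\coloneqq\frac{1}{2}(I-(1-u)P)$ and $D$ is diagonal. The eigenvalues of $A_{u}$ already have positive real part, so no deflation is needed. Taking $A=A_{u}$, we find $d$ from $(M^{0}d)_{i}=1-\frac{u}{2}\mathcal{S}(\one\one^{\T})_{ii}$. The recurrence for the off-diagonal entries is a contraction in the maximum norm, so its solution is unique, and $M^{0}$ is nonsingular by the argument used for \eq{bordered}. All of the $\phi_{ij}$ are therefore obtained in $O(N^{2.589})$ operations, however small $u$ is.

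\section{Discussion}\label{sec:discussion}
The saving over cubic time comes from a trade between degree and width. In \eq{decomposition}, the terms of high degree are narrow, and the wide terms have low degree. The entrywise product of two narrow terms is handled by one rectangular matrix multiplication, while a term of low degree needs only a few evaluation points. Neither argument uses a property of the graph beyond the fact that $A$ and $-A$ share no eigenvalue, which is why directed graphs and simultaneous moves cost no more than the undirected, lazy case.

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the per-source exponent, but they leave the exponent for computing $\tau$ from the graph between $\omega$ and $\gamma$. Better matrix multiplication alone would not close this gap, since $\omega=2$ gives $\gamma=5/2$ in \eq{gamma}. Every step of Algorithm~\ref{alg:main} except the evaluation of \eq{hadamard} is fast, so any improvement to Lemma~\ref{lem:hadamard}, down to the exponent $\omega$, would carry over to meeting times.

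Finally, our results concern exact arithmetic. We have not bounded the bit lengths of intermediate values or implemented the algorithm, and characteristic polynomials and bases of chains are often badly conditioned in floating point. For networks with a few thousand nodes, the dense method of \citet{mcavoy2026} remains the practical direct solver.

\end{document}
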